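# The Polar Cone of Convex Functions: Exact Representation and Decomposition in $L^r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bounded convex domain, we show that the polar cone of gradients of convex functions consists exactly of the drifts of stationary processes with uniform law. This removes the closure and the alternative from the decomposition theorem of Carlier and Lachand-Robert. We also prove that the decomposition holds in $L^r$ for $2\le r<\infty$, with a constant at most $\sqrt{r/2}$ for the gradient part. In dimension at least two, this range and this order of growth are optimal among bounds independent of the domain.

*Keywords:* Convexity constraint, polar cone, measure-preserving maps, stationary processes, $L^r$ estimates

## 1. Introduction

Let $\Omega$ be a bounded open convex subset of $\mathbb R^N$. The optimality conditions of a problem such as

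$$\inf_{u\in H^1(\Omega),\ u\text{ convex}}\ \int_\Omega g(x,u,\nabla u)\,dx \tag{1}$$

involve the cone $K\subset L^2(\Omega)^N$ of gradients of convex functions and its polar cone

$$K^-:=\{p\in L^2(\Omega)^N:\ \langle p,q\rangle\le0\ \text{ for all }q\in K\}.$$

The model case $g=|\nabla u-q_0|^2$ defines the projection $\Pi q_0=\nabla u$ of a field $q_0$ on $K$. By Moreau's decomposition, it is characterized by

$$q_0=\nabla u+p,\qquad \nabla u\in K,\quad p\in K^-,\quad \langle p,\nabla u\rangle=0. \tag{2}$$

Let $S$ be the set of measure-preserving maps of $\Omega$. Starting from a result of Brenier [3], Carlier and Lachand-Robert [5] proved that $K^-$ is the $L^2$ closure of the convex cone generated by $S-\mathrm{id}$. Their decomposition theorem [5, Theorem 3.1] supplements (2) with an alternative. In the favourable case, $p=\lambda(\tau-\mathrm{id})$ with $\lambda>0$ and $\tau\in\overline{\mathrm{co}}\,S$, and then

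$$u(\tau(x))-u(x)=\nabla u(x)\cdot(\tau(x)-x)\quad\text{a.e.} \tag{3}$$

In the other case, $p$ is only a limit of such fields, and no counterpart of (3) is given. The complementary slackness and regularity results of [5] assume the favourable case.

Other descriptions of the multiplier are known. Lions [12] uses measures with values in the positive semidefinite matrices; see [6, 8] for monotone maps. This needs no closure, but orthogonality becomes a condition on the product of such a measure with $D^2u$, which is itself only a measure. Rochet and Choné [14] sweep mass along the faces of $u$, which requires $\operatorname{div}p$ to be a measure. Regularity for sufficiently smooth data is studied in [4, 7, 13, 17]. The linear analogue of (2), the Helmholtz decomposition, holds on convex domains in $L^r$ for $1<r<\infty$ [10]. We know of no earlier $L^r$ theory for (2).

We improve the theorem of [5] in two ways. First, $K^-$ is exactly the set of drifts of stationary processes with uniform law on $\Omega$, and an integrated form of (3) holds for *every* $q_0\in L^2$ (Section 2). Second, the decomposition holds in $L^r$ (Section 3), with

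$$\|\Pi q_0\|_{L^r}\le\frac{r-1}{\sqrt{2r-3}}\,\|q_0\|_{L^r},\qquad 2\le r<\infty .$$

Section 4 concerns optimality when $N\ge2$. A constant valid for all domains must grow like $\sqrt r$, and no estimate holds for $r<2$ if $\partial\Omega$ has a flat part. Moreover, (3) itself cannot be saved by taking limits or adding divergence-free fields: the constraint can be active although $u$ is smooth and strictly convex. Section 5 treats problem (1). Section 6 proves the regularity conjectured in [5] when $q_0$ is uniformly continuous, and shows that continuity in the open set is not enough when $N\geq3$.

## 2. Representation of the polar cone by incompressible processes

We write $m$ for Lebesgue measure on $\Omega$, normalized to mass one. By dilation and mollification, every convex $v\in H^1(\Omega)$ is an $H^1$ limit of convex functions in $C^\infty(\overline\Omega)$. Membership in $K^-$ may therefore be tested on smooth convex functions.

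An *incompressible process* is a stationary process $(X_t)_{t\ge0}$, continuous in probability, such that each $X_t$ has law $m$. This is a variant of Brenier's generalized flows [2], in which jumps are allowed.

If $f\in L^r(\Omega)$ with $1\le r<\infty$, then $t\mapsto f(X_t)$ is uniformly continuous with values in $L^r(\mathbb P)$. This is clear for $f\in C(\overline\Omega)$, and follows in general by density, since the law of $X_t$ is fixed. Time integrals below are Riemann integrals in $L^r(\mathbb P)$.

We say that $X$ has *drift* $p\in L^2(\Omega)^N$ if

$$M_t:=X_t-X_0-\int_0^tp(X_s)\,ds$$

is a martingale for the natural filtration of $X$. For convex $v\in H^1(\Omega)$, $t>0$ and $t_k=kt/n$, put

$$R_n(v,t):=v(X_t)-v(X_0)-\sum_{k=0}^{n-1}\nabla v(X_{t_k})\cdot(X_{t_{k+1}}-X_{t_k}).$$

We write

$$v(X_t)-v(X_0)=\int_0^t\nabla v(X)\cdot dX \tag{4}$$

to mean that $R_n(v,t)\to0$ in $L^1(\mathbb P)$ for every $t>0$. This chain rule, which has no second-order term, will replace (3).

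**Proposition 2.1.** *Let $X$ be an incompressible process with drift $p$, and let $v\in H^1(\Omega)$ be convex. Then $R_n(v,t)\ge0$ and*

$$\lim_{n\to\infty}\mathbb E\,R_n(v,t)=-\frac t{|\Omega|}\langle p,\nabla v\rangle .$$

*Hence $p\in K^-$, and (4) holds if and only if $\langle p,\nabla v\rangle=0$.*

**Proof.** Almost surely, $v$ is differentiable at each $X_{t_k}$, and convexity gives $R_n\ge0$. Since $\mathbb Ev(X_t)=\mathbb Ev(X_0)$ and $M$ is a square-integrable martingale,

$$\mathbb ER_n=-\sum_k\int_{t_k}^{t_{k+1}}\mathbb E\big[\nabla v(X_{t_k})\cdot p(X_s)\big]\,ds .$$

By uniform continuity in $L^2(\mathbb P)$, the integrands tend uniformly to $\int\nabla v\cdot p\,dm$. □

**Theorem 2.2.** *A field $p\in L^2(\Omega)^N$ belongs to $K^-$ if and only if it is the drift of an incompressible process.*

We use Strassen's theorem [16]. It states that if two probability measures $\mu,\nu$ on $\mathbb R^N$ have finite first moments and satisfy $\int v\,d\mu\le\int v\,d\nu$ for all convex $v:\mathbb R^N\to\mathbb R$, then they are the laws of random variables $X,Z$ with $\mathbb E[Z\mid X]=X$. The implicit time discretization below follows the proof of Echeverría's theorem in [9, Chapter 4, Section 9]. There a full generator is prescribed, whereas here only the drift is given.

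**Proof.** One implication is contained in Proposition 2.1. Let $p\in K^-$ and $h=2^{-n}$. For every convex $v:\mathbb R^N\to\mathbb R$,

$$\int v(y-hp(y))\,dm(y)\ge\int v\,dm-h\int p\cdot\nabla v\,dm\ge\int v\,dm .$$

Strassen's theorem gives $X$ of law $m$ and $Z$ of law $(\mathrm{id}-hp)\sharp m$ with $\mathbb E[Z\mid X]=X$. Given $(X,Z)$, draw $Y$ from the disintegration of $m$ with respect to $\mathrm{id}-hp$, at the value $Z$. Then $X$ and $Y$ both have law $m$, and

$$\mathbb E[Y-hp(Y)\mid X]=X .$$

Let $(X^n_t)_{t\in h\mathbb N}$ be the stationary Markov chain whose consecutive states have the law of $(X,Y)$. If $s<t$ are grid times and $F^n$ is a bounded function of the chain up to time $s$, then

$$\mathbb E[F^n(X^n_t-X^n_s)]=h\sum_{\sigma\in h\mathbb N,\ s<\sigma\le t}\mathbb E[F^np(X^n_\sigma)]. \tag{5}$$

Take for $F^n$ the coordinates of $X^n_s$. Since $\mathbb E|X_t^n|^2=\mathbb E|X_s^n|^2$, we obtain

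$$\mathbb E|X^n_t-X^n_s|^2=-2\,\mathbb E[X^n_s\cdot(X^n_t-X^n_s)]\le C(t-s), \tag{6}$$

with $C$ independent of $n$.

Extend $X^n$ as a step function of time, and let $\mathbb D$ be the set of nonnegative dyadic numbers. Along a subsequence, the laws of $X^n$ on the compact metrizable space $\overline\Omega^{\,\mathbb D}$ converge weakly. The limit $(X_t)_{t\in\mathbb D}$ is stationary, has marginals $m$, and satisfies the bound (6). It extends by $L^2$ continuity to an incompressible process indexed by $t\ge0$.

Fix dyadic times $s_1\le\dots\le s_k\le s<t$ and $F\in C(\overline\Omega^k)$. Set $F^n=F(X^n_{s_1},\dots,X^n_{s_k})$ and $F^\infty=F(X_{s_1},\dots,X_{s_k})$. We claim that (5) becomes, in the limit,

$$\mathbb E[F^\infty(X_t-X_s)]=\int_s^t\mathbb E[F^\infty p(X_\sigma)]\,d\sigma . \tag{7}$$

The left-hand sides converge. Replacing $p$ by a Lipschitz field $\tilde p$ changes the right-hand sides of (5) and (7) by at most $(t-s)\|F\|_\infty\int|p-\tilde p|\,dm$, which can be made arbitrarily small. By (6), the functions $\sigma\mapsto\mathbb E[F^n\tilde p(X^n_\sigma)]$ are uniformly $\frac12$-Hölder on their grids. They converge at every dyadic time, so their Riemann sums converge to the integral of the limit. This proves (7).

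By continuity, (7) extends to real times. It then says that $M$ is a martingale. □

The process yields a curve in $\overline{\mathrm{co}}\,S$ with initial velocity $p$.

**Corollary 2.3.** *Let $2\le r<\infty$, let $X$ be an incompressible process with drift $p\in L^r(\Omega)^N$, and set $\tau_t(x):=\mathbb E[X_t\mid X_0=x]$. Then $\tau_t\in\overline{\mathrm{co}}\,S$ and*

$$p=\lim_{t\downarrow0}\frac{\tau_t-\mathrm{id}}t\quad\text{in }L^r(\Omega)^N. \tag{8}$$

**Proof.** The quotient, evaluated at $X_0$, equals $\mathbb E[\frac1t\int_0^tp(X_s)\,ds\mid X_0]$. This gives (8).

The first assertion follows from the classical approximation of bistochastic measures by maps. Partition $\Omega$ into finitely many Borel sets $A_i$ of diameter at most $\varepsilon$. Since $m$ has no atoms, some $s_\varepsilon\in S$ satisfies

$$m(A_i\cap s_\varepsilon^{-1}A_j)=\mathbb P(X_0\in A_i,\ X_t\in A_j)\quad\text{for all }i,j.$$

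As $\varepsilon\to0$, the measure $(\mathrm{id},s_\varepsilon)\sharp m$ converges to the law of $(X_0,X_t)$. Hence $s_\varepsilon\rightharpoonup\tau_t$ in $L^2$, and $\overline{\mathrm{co}}\,S$ is weakly closed. □

**Remark 2.4.** Suppose that $p=\lambda(\tau-\mathrm{id})$ with $\lambda>0$ and $\tau\in\overline{\mathrm{co}}\,S$. By [5, Section 4], $\tau(x)$ is the barycenter of a bistochastic kernel $\mu_x$. One may take for $X$ the process which jumps at rate $\lambda$ from $x$ to a point of law $\mu_x$. Then (4) says that $v(y)-v(x)=\nabla v(x)\cdot(y-x)$ at each jump. By Jensen's inequality, this implies (3) for $v$.

**Remark 2.5.** Suppose that $p\in\ker\operatorname{div}$, that is, $p$ is orthogonal to all gradients. Proposition 2.1 with $v=|x|^2$ gives $\mathbb E|M_t|^2\le2\,\mathbb ER_n+O(1/n)\to0$. Thus $X$ solves $\dot X=p(X)$, as in Smirnov's decomposition of solenoidal fields [15]. The process in Theorem 2.2 is not claimed to be unique or Markov.

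## 3. Decomposition of vector fields in $L^r$

Our main result is the following.

**Theorem 3.1.** *Let $2\le r<\infty$ and $q_0\in L^r(\Omega)^N$. There exist a convex $u\in H^1(\Omega)$, unique up to a constant, and a unique $p\in L^2(\Omega)^N$ such that:*

1. *$q_0=\nabla u+p$;*
2. *$p$ is the drift of an incompressible process $X$ for which*

$$u(X_t)-u(X_0)=\int_0^t\nabla u(X)\cdot dX .$$

*This is the pair of (2). Moreover, $u\in W^{1,r}(\Omega)$, the field $p$ belongs to $L^r(\Omega)^N$ and is given by (8), and*

$$\|\nabla u\|_{L^r}\le\frac{r-1}{\sqrt{2r-3}}\,\|q_0\|_{L^r}\le\sqrt{\frac r2}\;\|q_0\|_{L^r}. \tag{9}$$

*If $|q_0|\le1$ a.e., then*

$$\int_\Omega e^{\alpha|\nabla u|^2}\,dm\le\frac1{1-\alpha}\qquad\text{for }0\le\alpha<1. \tag{10}$$

Testing with Lipschitz truncations and integrating over the level is a known method [1, 11]. What is special here is that a convex function has a convex truncation which changes it only where its gradient exceeds the level. No maximal function is needed, and no constant is lost.

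**Proof.** By Theorem 2.2 and Proposition 2.1, conditions 1 and 2 are equivalent to (2). This gives existence and uniqueness, and also (9) for $r=2$.

Put $G=|\nabla u|$ and, for $\lambda>0$,

$$u_\lambda(x):=\inf_{y\in\Omega}\{u(y)+\lambda|x-y|\}.$$

Since $u$ is bounded below, $u_\lambda$ is finite. It is convex and $\lambda$-Lipschitz. If $u$ is differentiable at $x$ and $G(x)\le\lambda$, then $u_\lambda$ lies between $u$ and its tangent plane at $x$, so that $\nabla u_\lambda(x)=\nabla u(x)$. From (2) we have $\langle p,\nabla u-\nabla u_\lambda\rangle\ge0$, and therefore

$$\int_{\{G>\lambda\}}\big(p\cdot\nabla u+\lambda|p|\big)\,dx\ge0. \tag{11}$$

Expanding $|q_0|^2=|\nabla u+p|^2$, we also have, pointwise and for every $b\ge0$,

$$2\big(p\cdot\nabla u+b|p|\big)=|q_0|^2-G^2+b^2-(|p|-b)^2\le|q_0|^2-G^2+b^2. \tag{12}$$

Let $r>2$, $\kappa=\frac{r-2}{r-1}$ and $G_L=\min(G,L)$. Multiply (11) by $(r-2)\lambda^{r-3}$ and integrate over $0<\lambda<L$. Fubini's theorem gives

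$$\int_\Omega G_L^{r-2}\big(p\cdot\nabla u+\kappa G_L|p|\big)\,dx\ge0 .$$

By (12) with $b=\kappa G_L$, and then by Hölder's inequality,

$$(1-\kappa^2)\int_\Omega G_L^r\le\int_\Omega G_L^{r-2}|q_0|^2\le\|G_L\|_{L^r}^{r-2}\|q_0\|_{L^r}^2 .$$

Since $1-\kappa^2=(2r-3)/(r-1)^2\ge2/r$, we obtain (9) as $L\to\infty$. Hence $p\in L^r$, and Corollary 2.3 applies. Poincaré's inequality gives $u\in W^{1,r}$.

Finally, let $|q_0|\le1$ and $\Phi(s)=\int(G^2-s)_+\,dm$. Using (11) and (12) with $b=\lambda=\sqrt s$, we get

$$\Phi(s)\le m(\{G^2>s\})=-\Phi'(s)\quad\text{for a.e. }s>0.$$

As $\Phi(0)\le1$, it follows that $\Phi(s)\le e^{-s}$. We obtain (10) by integrating the identity

$$e^{\alpha G^2}=1+\alpha G^2+\alpha^2\int_0^\infty(G^2-s)_+\,e^{\alpha s}\,ds .\qquad□$$

## 4. Optimality

In this section $N\ge2$, and points are written $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{N-2}$.

### 4.1. The exponents and the constant

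**Proposition 4.1.** *There is an absolute constant $c>0$ with the following property. For every $2\le r<\infty$, there exist a bounded convex domain $\Omega$ (a triangle if $N=2$) and a nonzero bounded field $q_0$ such that*

$$\Big(\int_\Omega|\Pi q_0|^r\,dm\Big)^{1/r}\ge c\sqrt r\,\|q_0\|_{L^\infty}.$$

**Proof.** Taking products with $(0,1)^{N-2}$ preserves (2), so we may assume $N=2$. We may also assume $r\ge16$, since a constant field suffices otherwise. All constants below are absolute. Let

$$\beta=r^{-1/2},\qquad\Omega=\{0<x<1,\ 0<y<\beta x\},\qquad\gamma(x)=r(1-x^{1/r}).$$

The function $\gamma$ decreases, and it satisfies $0\le\gamma\le\min(r,|\log x|)$, $|x\gamma'|\le1$ and $|x^2\gamma''|\le1$.

*The function $u$.* For $i=0,1$, call $i$-nodes the point $1$ and the points $e^{-k}$, where $k\ge1$ and $k\equiv i\pmod 2$. Let $f_i$ be the piecewise affine interpolant, at the $i$-nodes, of the convex function $-\int_0^x\gamma$. Then $f_i$ is convex and $|f_i'+\gamma|\le2$, whence $|f_0-f_1|\le4x$. Define the convex Lipschitz function

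$$u(x,y)=\max\big\{f_0(x)+2(x-2y/\beta),\ \ f_1(x)-2(x-2y/\beta)\big\}.$$

It satisfies

$$u(x,0)=f_0(x)+2x,\quad u(x,\beta x)=f_1(x)+2x,\quad|\partial_xu+\gamma|\le4,\quad|\partial_yu|\le4/\beta. \tag{13}$$

*The field $p$.* Let

$$a=\tfrac\beta2x^2(1-x)\gamma,\qquad a_0=a\sin^2(\tfrac\pi2\log x),\qquad a_1=a\cos^2(\tfrac\pi2\log x).$$

Each $a_i$ is nonnegative and vanishes, together with its derivative, at $0$ and at the $i$-nodes. The bounds on $\gamma$ give

$$\Big|\frac{a'}{\beta x}-\gamma\Big|\le C,\qquad|a_i''|\le C\beta r. \tag{14}$$

With $\zeta=y/(\beta x)$, set

$$p=\frac{a'}{\beta x}\Big(1,\frac yx\Big)+\big(0,\ (1-\zeta)a_0''-\zeta a_1''\big).$$

For $v\in C^\infty(\overline\Omega)$, put $V(x,\zeta)=v(x,\beta x\zeta)$. Integrating by parts and using $a=a_0+a_1$, we find

$$\begin{aligned}\langle p,\nabla v\rangle&=\int_0^1\!\!\int_0^1\Big(a'\,\partial_xV+\big((1-\zeta)a_0''-\zeta a_1''\big)\partial_\zeta V\Big)\,d\zeta\,dx\\&=-\int_0^1\big(a_0''(x)\,v(x,0)+a_1''(x)\,v(x,\beta x)\big)\,dx.\end{aligned}$$

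Two further integrations by parts show that this is nonpositive for convex $v$. Thus $p\in K^-$.

By the trace theorem, the formula also holds for $v=u$. Between consecutive $i$-nodes, the corresponding trace of $u$ is affine, so its integral against $a_i''$ vanishes. Hence $\langle p,\nabla u\rangle=0$.

*Conclusion.* The field $q_0=\nabla u+p$ has projection $\nabla u$. By (13) and (14),

$$|q_0|\le C(\beta^{-1}+\beta r)=2C\sqrt r.$$

On the set $\{x<e^{-r}\}$, whose $m$-measure is $e^{-2r}$, we have $|\nabla u|\ge r/2-4\ge r/4$. Therefore $(\int|\nabla u|^r\,dm)^{1/r}\ge e^{-2}r/4$. □

Below the exponent $2$, the estimate fails even on a fixed cube, in contrast with the Helmholtz decomposition.

**Proposition 4.2.** *Assume that $\partial\Omega$ contains a nonempty relatively open subset of a hyperplane. There are bounded fields $q_\varepsilon$ which tend to $0$ in $L^r$ for every $1\le r<2$, while $\|\Pi q_\varepsilon\|_{L^1}\ge c>0$.*

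**Proof.** After a similarity, $\Omega$ lies in $\{x>0\}$ and contains the box $Q=(0,1)\times(-1,1)\times(0,1)^{N-2}$. Fix $\rho\in C_c^\infty(-1,1)$ with $0\le\rho\le1$ and $\rho=1$ on $[-\frac12,\frac12]$. For $0<\varepsilon<\frac12$, let $\rho_\varepsilon(y)=\rho(y/\varepsilon)$, so that $\rho_\varepsilon\le\rho$, and set

$$q_\varepsilon=\rho_\varepsilon''(y)\,\mathbf 1_{Q\cap\{x<\varepsilon^3\}}\,e_1 .$$

Then $\|q_\varepsilon\|_{L^r}\le C\varepsilon^{4/r-2}$. For smooth convex $v$, with integrals over the cross-section of $Q$,

$$\begin{aligned}\langle q_\varepsilon,\nabla v\rangle&=\int\rho_\varepsilon''(y)\big(v(\varepsilon^3,y,z)-v(0,y,z)\big)\,dy\,dz\\&\le\int\rho(y)\,\partial_y^2v(\varepsilon^3,y,z)\,dy\,dz=\int\rho''(y)\,v(\varepsilon^3,y,z)\,dy\,dz .\end{aligned}$$

The last integral is unchanged when a constant is added to $v$, and it is at most $C\int_Q(|v|+|\partial_xv|)$. By Poincaré's inequality and density,

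$$\langle q_\varepsilon,\nabla v\rangle\le C\|\nabla v\|_{L^1}\quad\text{for all convex }v\in H^1(\Omega), \tag{15}$$

with $C$ independent of $\varepsilon$.

Now take $w=\max(|y|,\ \varepsilon-x/\varepsilon^2)$. The second term is active only on a subset of $\Omega$ of measure $O(\varepsilon^4)$, so $\|\nabla w\|_{L^2}\le C$. For $|y|<\varepsilon$, we have $w(\varepsilon^3,y,z)=|y|$ and $w(0,y,z)=\varepsilon$. Hence $\langle q_\varepsilon,\nabla w\rangle=2$. Using (2) and (15), we conclude from

$$2\le\langle\Pi q_\varepsilon,\nabla w\rangle\le C\|\Pi q_\varepsilon\|_{L^2},\qquad\|\Pi q_\varepsilon\|_{L^2}^2=\langle q_\varepsilon,\Pi q_\varepsilon\rangle\le C\|\Pi q_\varepsilon\|_{L^1}.\qquad□$$

Together with Theorem 3.1, these two propositions give:

**Corollary 4.3.** *Fix $N\ge2$ and $1\le r\le\infty$. Let $C_r$ be the least constant such that $\|\Pi q_0\|_{L^r}\le C_r\|q_0\|_{L^r}$ for all bounded convex domains in $\mathbb R^N$ and all $q_0\in L^2\cap L^r$. Then $C_r$ is finite if and only if $2\le r<\infty$, and in that case $c\sqrt r\le C_r\le\sqrt{r/2}$.*

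We do not determine the exact value of $C_r$, nor whether an $L^\infty$ bound holds with a constant depending on $\Omega$.

### 4.2. An active constraint without faces

The next example shows that (4) cannot be replaced by a condition involving only the segments in the graph of $u$.

**Proposition 4.4.** *Let $\Omega$ be any bounded convex domain in $\mathbb R^N$, $N\ge2$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There exist a strictly convex $u\in C^\infty(\mathbb R^N)$ and a continuous $p\in K^-$, compactly supported in $\Omega$ and with modulus of continuity at most $C\omega$, such that*

$$\langle p,\nabla u\rangle=0\qquad\text{and}\qquad\operatorname{div}p\ne0 .$$

**Proof.** We add successively faster oscillations, as is customary in convex integration. Choose a nonnegative $a_0\in C_c^\infty(\Omega)$ with $\int a_0=1$, and put $p_0=(\partial_xa_0)e_1$. We construct smooth functions $a_n\ge0$ with decreasing supports, and smooth fields $p_n$ supported in $\operatorname{supp}a_0$, such that

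$$\langle p_0+\dots+p_n,\nabla v\rangle=-\int_\Omega a_n\,\partial_x^2v\qquad\text{for smooth }v. \tag{16}$$

This holds for $n=0$. Let $n\geq1$, and suppose that $a=a_{n-1}$ is known.

*The field.* Let $f_0$ and $f_1$ be the piecewise affine interpolants of $x^2$ at the even and at the odd multiples of $1/n$. Then $|f_0-f_1|\le1$. Choose smooth, nonnegative, $2/n$-periodic functions $\chi_0,\chi_1$ with $\chi_0+\chi_1=1$, such that $\chi_i$ vanishes near the nodes of $f_i$. Choose smooth, nonnegative, $2$-periodic functions $\psi_0,\psi_1$ of mean one, with $\psi_i$ supported within distance $1/8$ of $i+2\mathbb Z$. Then

$$b(x,t):=\chi_0(x)\psi_0(t)+\chi_1(x)\psi_1(t)=1+\partial_tB(x,t),$$

where $B$ is smooth and periodic in $t$. For $0<\eta\le1$, write $b^\eta$ and $B^\eta$ for these functions evaluated at $(x,y/\eta)$. Set

$$a_n=a\,b^\eta,\qquad p_n=\eta\,\big(-\partial_x(B^\eta\partial_ya),\ \partial_x^2(aB^\eta),\ 0\big).$$

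Since $a_n-a=\eta\,\partial_y(aB^\eta)-\eta B^\eta\partial_ya$, integration by parts gives (16).

We have $|p_n|\le A_n\eta$ and $|\nabla p_n|\le A_n$, with $A_n$ independent of $\eta$. Also, $\sup_{t>0}\min(2\eta,t)/\omega(t)\to0$ as $\eta\to0$. We may thus fix $\eta$ so that $p_n$ has modulus at most $2^{-n}\omega$, and

$$|p_n|\le2^{-n},\qquad|\langle p_n,\nabla(x^2)\rangle|\le2^{-n}.$$

*The convex function.* With this $\eta$, define

$$W(x,y)=\max_{j\in\mathbb Z}\Big\{\frac{2jy}\eta-j^2+\frac14f_{j\bmod2}(x)\Big\}.$$

Suppose that $W$ is affine on a segment parallel to $e_1$. A term attaining the maximum at the midpoint is a convex minorant of $W$, so it coincides with $W$ on the whole segment. The segment therefore has length at most $2/n$.

If $|y/\eta-j|\le\frac14$, the $j$-th term attains the maximum, because $(y/\eta-i)^2-(y/\eta-j)^2\ge\frac12$ for $i\ne j$. Hence $W$ is affine on a ball of fixed radius around each point of $\operatorname{supp}b^\eta$.

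Let $W_n$ be the convolution of $W$ with a nonnegative mollifier of smaller radius. It is smooth and convex, and $\partial_x^2W_n=0$ on $\operatorname{supp}a_n$. By averaging, it satisfies the strict midpoint inequality on every segment parallel to $e_1$ of length greater than $2/n$.

*Conclusion.* Set

$$p=\sum_{n\ge0}p_n,\qquad u=y^2+|z|^2+\sum_{n\ge1}\delta_nW_n,$$

where the $\delta_n>0$ are so small that the series converges locally uniformly with all its derivatives. The quadratic term makes $u$ strictly convex on segments not parallel to $e_1$, and the $W_n$ do so on the others.

By (16), $\langle p,\nabla v\rangle=-\lim_n\int a_n\partial_x^2v$ for smooth $v$. Thus $p\in K^-$, and $p$ is orthogonal to the gradient of each term of $u$. Finally, $\langle p,\nabla(x^2)\rangle\le-2+1<0$. As $p$ has compact support, $\operatorname{div}p\ne0$. □

**Remark 4.5.** For $q_0=\nabla u+p$, the only map satisfying (3) is the identity. Hence $p$ is not in the closed convex cone generated by $\ker\operatorname{div}$ and the fields $\tau-\mathrm{id}$ obeying (3). For a suitable $\omega$, this $q_0$ belongs to $C^{0,\alpha}(\overline\Omega)^N$ for every $\alpha<1$.

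The assumption on $\omega$ is needed, because $p$ cannot be Lipschitz. If it were, $\operatorname{div}p=\nu-\mu$ would be a difference of finite nonnegative measures of equal mass, with $\int v\,d\mu\le\int v\,d\nu$ for convex $v$ and equality for $v=u$. Strassen's theorem and the strict convexity of $u$ would give $\mu=\nu$. This is the sweeping argument of [14].

## 5. Euler-Lagrange equations

Assume that $g$ is measurable in $x$ and $C^1$ in $(u,q)$, that $g(\cdot,0,0)\in L^1$, and that

$$|\partial_ug|+|\partial_qg|\le k(x)+C(|u|+|q|)\quad\text{with }k\in L^2(\Omega).$$

The following condition requires no assumption on the multiplier.

**Corollary 5.1.** *If $u$ solves (1), there is an incompressible process, with drift $p$, such that $u$ satisfies (4) and*

$$\int_\Omega\Big(\partial_ug(x,u,\nabla u)\,\varphi+\big(\partial_qg(x,u,\nabla u)+p\big)\cdot\nabla\varphi\Big)\,dx=0\quad\text{for all }\varphi\in H^1(\Omega). \tag{17}$$

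*If $g$ is convex in $(u,q)$, these conditions are also sufficient for a convex $u\in H^1(\Omega)$ to solve (1).*

**Proof.** At a minimizer, the first variation is nonnegative on convex functions, and it vanishes on $u$ and on constants. As in [5, Section 5], solve $\Delta\psi=\partial_ug$ with homogeneous Neumann condition and put $p=\nabla\psi-\partial_qg$. Then (17) holds, $p\in K^-$, and $\langle p,\nabla u\rangle=0$. Theorem 2.2 and Proposition 2.1 give the process and (4).

Conversely, Proposition 2.1 and (17) show that the first variation is nonnegative in each direction $v-u$ with $v$ convex. This suffices for a convex functional. □

## 6. Regularity

In [5, Section 6], it is conjectured that the projection of a continuous or Hölder field has the same regularity, whatever the multiplier. We first prove this in the interior for uniformly continuous fields. The competitor in the proof is due to Caffarelli and Lions; see [13, 17]. We combine it with a mollification of the datum.

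**Proposition 6.1.** *Let $q_0$ be uniformly continuous on $\Omega$, with concave modulus $\omega$, and let $\nabla u=\Pi q_0$. Then $u\in C^1(\Omega)$, and on each compact subset of $\Omega$,*

$$|\nabla u(x)-\nabla u(x')|\le C\big(\omega(|x-x'|)+|x-x'|\big).$$

**Proof.** Fix $x_0$ in a compact subset of $\Omega$ and $\xi\in\partial u(x_0)$. All constants will be uniform in these choices. Translate $x_0$ to $0$, subtract the supporting affine function from $u$, and subtract $\xi$ from $q_0$. We may then assume that $u\ge u(0)=0$ and $B(0,d)\subset\Omega$.

Let $0<\rho\le d/3$ and $h=\max_{|x|\le\rho}u$. Suppose that $h>0$ and, after a rotation, that $h=u(\rho e_1)$. Any subgradient at $\rho e_1$ has the form $te_1$ with $t\ge h/\rho$. Set

$$\ell(x)=\frac h{2\rho}(x_1+\rho),\qquad w=(\ell-u)_+,\qquad D=\{x\in\Omega:\ w(x)>0\}.$$

The convex set $D$ lies in $\{|x_1|<\rho\}$. On $D$, the function $w$ is concave, with $w\le h$ and $w(0)=h/2$. Hence $w\ge h/4$ on $\frac12D$.

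For $x\in\frac12D$, the segment from $x$ to $x+\frac32\rho e_1$ lies in $\Omega$ and ends outside $D$. Integrating along these segments gives $2^{-N}|D|\,h/4\le\frac32\rho\int|\nabla w|$. Therefore

$$h\le C\rho I,\qquad\text{where }I^2:=\frac1{|D|}\int_\Omega|\nabla w|^2. \tag{18}$$

Since $u+w$ is convex, $\langle p,\nabla w\rangle\le0$, which reads

$$|D|\,I^2\le\int_\Omega(\nabla\ell-q_0)\cdot\nabla w. \tag{19}$$

Concavity gives $x\cdot\nabla w\le w(x)-w(0)\le h$ in $D$, and $x\cdot n\ge d$ on $\partial\Omega$. So

$$d\int_{\partial\Omega}w\le\int_\Omega(Nw+x\cdot\nabla w)\le(N+1)h|D|. \tag{20}$$

Extend $q_0$ to $\mathbb R^N$ and mollify it at scale $\rho$. This gives a field $\tilde q$ with $|\tilde q|\le C$, $|\tilde q-q_0|\le C\omega(\rho)$ and $|\nabla\tilde q|\le C\omega(\rho)/\rho$ on $\Omega$. Also $|\nabla\ell|\le C$, since $u$ is locally Lipschitz. In (19), write $q_0=\tilde q+(q_0-\tilde q)$ and integrate the smooth part by parts. By (20) and (18),

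$$I^2\le C\Big(\omega(\rho)I+\frac{\omega(\rho)}\rho h+h\Big)\le C\big(\omega(\rho)+\rho\big)I .$$

Thus $h\le C\rho(\omega(\rho)+\rho)$, which also holds if $h=0$. In particular, $u$ is differentiable at $0$. Every subgradient at a point with $|x|=\rho/2$ has norm at most $2h/\rho$, and the estimate follows. □

If continuity is assumed only in the open set, the conjecture is false for $N\ge3$.

**Proposition 6.2.** *For $N\ge3$, there exist a bounded convex domain $\Omega$ and a harmonic $\phi\in H^1(\Omega)$ such that $\Pi\nabla\phi=\nabla u$ with $u\notin C^1(\Omega)$.*

**Proof.** By taking products, it suffices to treat $N=3$. Let $B$ be the unit disc of $\mathbb R^2$, $\Omega=(-1,1)\times B$, and $u(x,y)=|y|$. Define

$$\Lambda(v)=\int_B\Big(v(1,y)+v(-1,y)-\int_{-1}^1v(x,y)\,dx\Big)\frac{dy}{|y|}.$$

This functional is continuous on $H^1(\Omega)$, because $v$ and its trace belong to $L^4$, while $1/|y|\in L^{4/3}(B)$. It is nonnegative on convex functions, and it vanishes on $u$ and on constants. By Riesz's theorem, there is $\phi\in H^1(\Omega)$ with

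$$\langle\nabla\phi-\nabla u,\nabla v\rangle=-\Lambda(v)\quad\text{for all }v\in H^1(\Omega).$$

By (2), $\Pi\nabla\phi=\nabla u$. Since $\Delta u=1/|y|$, we have $\langle\nabla u,\nabla v\rangle=\Lambda(v)$ for $v\in C_c^\infty(\Omega)$. Hence $\phi$ is harmonic, whereas $u$ is not differentiable on the axis. □
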